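\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\detect}{\mathsf{detect}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\guess}{\mathsf{guess}}
\newcommand{\CB}{\mathsf{CB}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Resilience for Perfectly Secure Message Transmission\\
against Non-Colluding Malicious and Timid Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Secure Message Transmission (SMT), a sender conveys a message privately and
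reliably over $n$ channels that may be corrupted. Fujita, Koshiba, and Yasunaga
proposed a model in which a malicious adversary holds at most $b$ channels and
each of several rational ``timid'' adversaries holds at most $t$. The adversaries
hold fixed disjoint sets of channels and see only their own. A protocol must be
perfectly secure while the rational adversaries do not tamper, and none of them
may gain by tampering. The known protocols need $n>2(t+b)$.

First, we determine the exact threshold in this model. Every timid utility
function admits a secure protocol if and only if $n>t+b+\max\{t,b\}$. Our
protocol has seven rounds, runs in polynomial time, uses no public channel, and
gives an exact Nash equilibrium. For $t=b$, the resilience per adversary rises
from $n/4$ to $n/3$.

Next, we settle the one-round case. The threshold is $n>\max\{2t+2b,3b\}$ for
timid adversaries, and $n>2b+\max\{t,b\}$ for strictly timid adversaries, who
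fear detection more than they value disruption. Both one-round protocols have
asymptotically optimal communication for long messages and worst-case utilities.
\end{abstract}

\section{Introduction}

Two parties in a network are often joined by several disjoint routes. If only
some routes are compromised, the parties can communicate securely with neither
shared keys nor computational assumptions. Dolev et al.~\cite{DDWY93} formalized
this task as Secure Message Transmission (SMT). They showed that perfect privacy
and reliability are achievable exactly when the adversary holds fewer than half
of the channels, or fewer than a third if only one round is allowed.

These bounds concern an adversary who attacks at any cost. Following Halpern and
Teague~\cite{HT04}, many works have instead considered participants who maximize
a utility, and Groce et al.~\cite{GKTZ12} showed that this can lift the
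classical bounds for Byzantine agreement. Fujita, Koshiba, and
Yasunaga~\cite{FKY} brought this approach to SMT. Their \emph{timid} adversaries
want the transmission to fail, but dislike being caught. Security is then
possible even if every channel belongs to some adversary.

The most general model of~\cite{FKY} has one malicious adversary with at most
$b$ channels and several timid adversaries with at most $t$ channels each. For
this model, \cite[Theorem~11]{FKY} gives a one-round protocol when
\begin{equation}\label{eq:old}
  n>\max\{2t+2b,\;3t,\;3b\}.
\end{equation}
With interaction, a classical protocol against $t+b$
corruptions~\cite{SA96,SZ16} works when $n>2t+2b$. Both solutions need the
malicious adversary and one deviating rational adversary to form a minority.
This work shows that a minority is not needed, and finds what is.

\subsection{Our Results}

Throughout, $t\ge1$, $b\ge0$, and $\tau=\max\{t,b\}$. Corruptions are static,
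and the adversaries cannot communicate outside the protocol. As in~\cite{FKY},
the parameters of a protocol may depend on the utility function, and the
harmless strategies are those that do not tamper. Section~\ref{sec:model} gives
the definitions.

Our main result is that secure protocols exist for all timid utility functions
if and only if
\[ n>t+b+\tau . \]
This saves $\min\{t,b\}$ channels over the previous bound $2t+2b$. For $t=b$,
the two adversaries who tamper may together hold almost two thirds of the
channels.

The protocol rests on two ideas. The first replaces majority voting. After a
value has been sent, every pair of channels must vouch for it by answering a
fresh challenge. Two adversaries who cannot communicate are unable to vouch for
a false value, although the honest party supplies them with answers for the true
one. The second idea is to announce tampering with a probability that decreases
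from one step of the protocol to the next. A timid adversary likes to see its
rivals caught, so it might otherwise tamper just to provoke the malicious
adversary into tampering later.

Next, we characterize one-round protocols. For timid adversaries, the term $3t$
in~\eqref{eq:old} can be removed, and the other two terms are necessary. For
strictly timid adversaries, whom~\cite{FKY} treats only for $b=0$, the threshold
is $n>2b+\tau$. For long messages, our two protocols send about $n/(n-b-2\tau)$
and $n/(n-2b-\tau)$ bits per message bit, respectively. Both ratios are optimal
for worst-case utilities. For one round and long messages, this answers the
question of communication complexity raised in~\cite{FKY}.
Table~\ref{tb:results} summarizes the results.

\begin{table}[t]
\centering
\caption{Perfect SMT with a Malicious Adversary and Rational Adversaries}
\label{tb:results}
\medskip
\small
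\begin{tabular}{cccccc}\hline
\textbf{Rational type} & \textbf{PD}$^*$ & \textbf{Rounds} & \textbf{Condition}
 & \textbf{Status} & \textbf{Reference}\\\hline
Timid & no & 1 & $n>\max\{2t+2b,3t,3b\}$ & sufficient & \cite{FKY}\\
Timid & no & 2 & $n>2t+2b$ & sufficient & \cite{SA96,SZ16}\\\hline
Timid & no & any $\ge7$ & $n>t+b+\tau$ & exact
 & Thms.~\ref{thm:main}, \ref{thm:lower}\\
Timid & no & 1 & $n>\max\{2t+2b,3b\}$ & exact
 & Thms.~\ref{thm:one}, \ref{thm:lowerone}\\
Strictly timid & no & 1 & $n>2b+\tau$ & exact
 & Thms.~\ref{thm:one}, \ref{thm:lowerone}\\
Timid & yes & 3 & $n>t+2b$ & sufficient & Cor.~\ref{cor:pd}\\\hline
\multicolumn{6}{l}{$^*$Whether a channel for public discussion is assumed.}
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is~\cite{FKY}. Equilibria that withstand malicious players were
studied by Abraham et al.~\cite{ADGH06}, and timid adversaries were later
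considered for broadcast by Yamashita and Yasunaga~\cite{YY23}.

Testing two parties who cannot communicate is the idea behind multi-prover
proofs~\cite{BGKW88}. Independent tampering is also exploited in non-malleable
message transmission~\cite{GK18} and interactive non-malleable
codes~\cite{FGJPR19}. Those notions allow the message to be destroyed, whereas
we must recover it and identify the modified channels. The function used in our
test is a variant of a correlation breaker with advice~\cite{Coh15,CGL16}, and
its efficient version comes from~\cite{CL22,Li23}.

Our interactive protocol also uses the polynomial cross-checks
of~\cite{DDWY93,SA96} and the method of~\cite{FW00,SJST11} for verifying pads by
hashing. The authentication in our one-round protocols follows the pairwise
checks of Rabin and Ben-Or~\cite{RB89}, with the unanimity property studied by
Ishai, Ostrovsky, and Seyalioglu~\cite{IOS12}. Our impossibility proofs adapt
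arguments of~\cite{DDWY93,FW00,FFGV07} and~\cite[Theorem~7]{FKY}.

\subsection{Organization}

Sections~\ref{sec:smt} and~\ref{sec:model} define the model.
Section~\ref{sec:interactive} presents the interactive protocol, and
Section~\ref{sec:one} the one-round protocols. The matching impossibility
results are in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} concludes.

\section{Secure Message Transmission}\label{sec:smt}

A sender $\calS$ and a receiver $\calR$ are connected by synchronous two-way
channels indexed by $[n]=\{1,\dots,n\}$. In each round, one of them sends. The
sender has a message $m$ from a finite set $\calM$ with $|\calM|\ge2$, and the
receiver outputs $M_R$. Logarithms are to base two.

An adversary holds a fixed set of channels, unknown to $\calS$ and $\calR$. Its
\emph{view} consists of its coins and the values sent on those channels. It is
computationally unbounded and rushing, so it may replace the values on its
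channels after seeing them. In our protocols, a missing or malformed value is
read as a fixed well-formed default. A channel is \emph{modified} in a round if
the value read differs from the value sent.

A protocol is \emph{perfectly reliable} if $M_R=m$ with probability one for
every $m$. It is \emph{perfectly private} against an adversary if that
adversary's view has the same distribution for every $m$.

\section{SMT against Malicious and Rational Adversaries}\label{sec:model}

There are rational adversaries $1,\dots,\lambda$, where $\lambda\ge1$, and a
malicious adversary $0$. An \emph{allocation} gives them disjoint sets
$T_1,\dots,T_\lambda,B\subseteq[n]$ with $|T_j|\le t$ and $|B|\le b$. These sets
may cover $[n]$. Each adversary acts on its own view only.

\paragraph{The SMT Game.}
The protocol is run on a uniformly random $m\in\calM$. At the end, $\calS$ and
$\calR$ may \emph{announce} channels as tampered with. Announcements affect the
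payoffs and are not part of the views. Set $\detect_j=1$ if a channel of
adversary $j$ is announced, and $\suc=1$ if $M_R=m$. Each rational adversary $j$
outputs an element of $\calM$, and $\guess_j=1$ if it equals $m$. Otherwise
these bits are zero. A utility function $U=(U_1,\dots,U_\lambda)$ pays adversary
$j$ the amount $U_j(\guess_j,\suc,\detect)$, where
$\detect=(\detect_0,\dots,\detect_\lambda)$.

A strategy is \emph{passive} if it never modifies a channel. The \emph{random
guessing} strategy is passive and outputs a uniform element of $\calM$.

\begin{definition}\label{def:secure}
A protocol is \emph{$(t,b)$-secure for $U$} if the following hold for every
allocation and every strategy of the malicious adversary.
\begin{enumerate}
\item \emph{Perfect security}: If all rational adversaries are passive, the
protocol is perfectly reliable, and perfectly private against each adversary.
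\item \emph{Robust equilibrium}: Suppose that all rational adversaries other
than $j$ are passive. For every strategy of $j$, some passive strategy gives $j$
at least the same expected utility.
\end{enumerate}
\end{definition}

The proofs in~\cite{FKY} take the harmless strategy to be random guessing. If
$\guess_j$ enters $U_j$ as an additive term, privacy makes all passive
strategies equally good, and the two formulations agree. The distinction does
not affect our main result: in Theorem~\ref{thm:main} random guessing is optimal
for every timid $U$, and the utility in our impossibility proofs ignores
$\guess_j$.

\subsection*{Timid Adversaries}

As in~\cite{FKY}, $U$ is \emph{timid} if the following hold for each $j$ and
each fixed value of $\guess_j$.
\begin{enumerate}
\item For fixed $\detect_j$, every outcome with $\suc=0$ is better than every
outcome with $\suc=1$.
\item Changing only $\detect_j$ from $0$ to $1$ lowers $U_j$.
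\item Changing only $\detect_{j'}$ from $0$ to $1$, for $j'\ne j$, raises $U_j$.
\end{enumerate}
We call $U$ \emph{strictly timid} if it also satisfies the following.
\begin{enumerate}\setcounter{enumi}{3}
\item Every outcome with $\detect_j=0$ is better than every outcome with
$\detect_j=1$.
\end{enumerate}
Condition~4 is the inequality $u_2'>u_3''$ used in the analysis of strictly
timid adversaries in~\cite{FKY}, imposed for each value of $\guess_j$.

When analyzing protocols, we rescale each $U_j$ to take values in $[0,1]$. The
\emph{gap} $\gamma\in(0,1]$ is the least loss of utility in Condition~2 or, in
results on strictly timid adversaries, in Condition~4. Our protocols depend on
$U$ only through a lower bound on $\gamma$.

Definition~\ref{def:secure} involves at most two tampering adversaries at a
time. From now on, they are $j$ and $0$, and we write $T=T_j$ and $X=T\cup B$.
Channels outside $X$ are never modified.

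\section{Interactive Protocol against Timid Adversaries}\label{sec:interactive}

We first show how to send a public value reliably when $X$ may be a majority. We
then use this tool twice to transmit a private message.

\subsection{Certified Broadcast}

A party $\calP$ sends a value $v$ to $\calQ$ on all channels. Then $\calQ$ sends
a challenge on each channel. For every pair of channels, $\calP$ evaluates a
function $F_v$ on the two challenges, and returns one additive share of the
result on each of the two channels. If the pair is split between two
adversaries, neither knows both challenges. They can, however, forward altered
challenges and reuse the answers of $\calP$. The next definition covers this
attack.

\begin{definition}\label{def:unf}
A family of functions $F_v\colon\bin^N\times\bin^N\to\bin^\mu$, indexed by
$v\in\bin^\ell$, is \emph{$(\nu,\varepsilon)$-unforgeable} if the following
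holds. Let $\tilde v\ne v$, and let $x,y\in\bin^N$ be independent and uniform.
For each $l\in[\nu]$, take any functions $f_l,g_l\colon\bin^N\to\bin^N$, and let
$z_l$ be a fixed one of the two expressions $F_v(f_l(x),g_l(y))$ and
$F_v(g_l(y),f_l(x))$. Then, for all functions $A,A'$ with values in $\bin^\mu$,
\[ \Pr\bigl[F_{\tilde v}(x,y)=A(x)\oplus A'(y,z_1,\dots,z_\nu)\bigr]
   \le\varepsilon . \]
\end{definition}

\begin{lemma}\label{lem:unf}
For all $\ell,\nu\ge1$ and $0<\varepsilon<1/2$, there is a
$(\nu,\varepsilon)$-unforgeable family for which $N$, $\mu$, and the evaluation
time are polynomial in $\ell$, $\nu$, and $\log(1/\varepsilon)$.
\end{lemma}

The proof is in Appendix~\ref{sec:unf}. Only the bound on the evaluation time
uses an external result. Figure~\ref{fig:bc} gives the broadcast protocol.

\begin{figure}[ht]
\begin{framed}
Let $v\in\bin^\ell$ be the input of $\calP$, and let $F$ be
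$(n^2,\varepsilon)$-unforgeable.
\begin{enumerate}
\item \emph{Opening.} $\calP$ sends $v$ on every channel. $\calQ$ reads $v_i$ on
channel $i$.
\item \emph{Challenge.} $\calQ$ sends an independent uniform $x_i\in\bin^N$ on
each channel $i$. $\calP$ reads $x_i'$.
\item \emph{Response.} For each $i<i'$, $\calP$ chooses a uniformly random pair
$(a_{i,i'},a_{i',i})$ with $a_{i,i'}\oplus a_{i',i}=F_v(x_i',x_{i'}')$. It sends
$(a_{i,i'})_{i'\ne i}$ on channel $i$. $\calQ$ reads
$(\tilde a_{i,i'})_{i'\neq i}$.
\end{enumerate}
Channels $i<i'$ are \emph{linked} if $v_i=v_{i'}$ and
$\tilde a_{i,i'}\oplus\tilde a_{i',i}=F_{v_i}(x_i,x_{i'})$. $\calQ$ decides as
follows.
\begin{itemize}
\item[(a)] If some value occurs at least $n-b$ times among $v_1,\dots,v_n$,
accept it.
\item[(b)] Otherwise, accept $v_i$ for the least $i$ linked to at least $\tau$
other channels, or a default value if there is no such $i$.
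\end{itemize}
The \emph{suspects} are the channels $i$ for which $v_i$ is not the accepted
value.
\end{framed}
\caption{Protocol 1 for Certified Broadcast}\label{fig:bc}
\end{figure}

\begin{lemma}\label{lem:bc}
Let $n>t+b+\tau$. Protocol~1 has the following properties.
\begin{enumerate}
\item If at most $b$ channels are modified in the opening, then $\calQ$ accepts
$v$.
\item Conditioned on any history up to and including the opening, $\calQ$
accepts $v$ with probability at least $1-n^2\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
A wrong value occurs only on $X$, and $|X|\le t+b<n-b$. Thus rule~(a) never
accepts a wrong value, and the first claim follows.

At least $\tau+1$ channels lie outside $X$, and they are pairwise linked. Hence
rule~(b) always finds a channel. Suppose that it accepts $\tilde v\ne v$. Then
the chosen channel and $\tau$ channels linked to it all lie in $X$. Neither
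adversary holds $\tau+1$ channels. So there is a linked pair $i<i'$ with
$v_i=v_{i'}=\tilde v$ whose channels belong to different adversaries. It
suffices to show that any fixed pair that carries a wrong value and is split in
this way is linked with probability at most $\varepsilon$.

Call the holder of $i$ the left adversary and the holder of $i'$ the right
adversary. Put $x=x_i$ and $y=x_{i'}$, and fix the other challenges and the
adversaries' coins. The challenges delivered by the left adversary are now
functions of $x$, and those delivered by the right adversary are functions of
$y$.

Each pair of responses can be sampled by drawing either member as a uniform pad
and computing the other. If the left adversary sees exactly one member, let that
member be the pad. Otherwise, if the right adversary sees exactly one member,
let that member be the pad. In the remaining cases choose arbitrarily. The pads
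are independent of $(x,y)$, and we fix them.

The view of the left adversary is now a function of $x$, so
$\tilde a_{i,i'}=A(x)$ for some $A$. The view of the right adversary is a
function of $y$ and of the values of $F_v$ for the pairs that are split between
the two adversaries. There are at most $n^2$ such values, and each has the form
of a $z_l$ in Definition~\ref{def:unf}. Hence
$\tilde a_{i',i}=A'(y,z_1,\dots,z_{n^2})$ for some $A'$, and the pair is linked
with probability at most $\varepsilon$.
\end{proof}

The conditioning in the second claim matters. A rational adversary may tamper
only on a rare view that the malicious adversary has guessed in advance. To
obtain an exact equilibrium, the error must be small given that rare event. This
is why the challenges are drawn after the opening.

\subsection{Our Protocol}

The sender transmits one pad per channel, together with data for checking the
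pads. The receiver reports on what it read. The sender then discards the bad
pads and encrypts $m$ with the rest. A polynomial check finds every wrong pad
when at most $b$ channels are modified. A hash check finds every modified
channel with high probability in all cases. Figure~\ref{fig:main} gives the
details.

\begin{figure}[ht]
\begin{framed}
Let $\pi$ be the power of two in $(\gamma/16,\gamma/8]$. Let $\F\supseteq\calM$
be a field of size $q\ge4n^2/\pi^3$, and let $\alpha_1,\dots,\alpha_n\in\F$ be
distinct and nonzero. Broadcasts use Protocol~1 with $\varepsilon=\pi^3/(4n^2)$
and fixed-length encodings. For a vector $w=(\rho,z_1,z_2,\dots)$ over $\F$,
write $h_\kappa(w)=\rho+\sum_{e\ge1}z_e\kappa^e$.
\begin{enumerate}
\item $\calS$ chooses independent uniform polynomials $p_1,\dots,p_n$ of degree
at most $t+b$ and elements $\rho_1,\dots,\rho_n\in\F$. On channel $i$ it sends
\[ w_i=\bigl(\rho_i,\ \text{the coefficients of }p_i,\
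   p_1(\alpha_i),\dots,p_n(\alpha_i)\bigr). \]
$\calR$ reads $\tilde w_i=(\tilde\rho_i,\tilde p_i,e_{1,i},\dots,e_{n,i})$.
\item For $l,i\in[n]$, $\calR$ sets $C_{l,i}=\tilde p_l(\alpha_i)$ if
$\tilde p_l(\alpha_i)\ne e_{l,i}$, and $C_{l,i}=\bot$ otherwise. It chooses a
uniform $\kappa\in\F$ and broadcasts the \emph{report}
$(C,\kappa,h_\kappa(\tilde w_1),\dots,h_\kappa(\tilde w_n))$. Let $D_2$ be the
set of suspects found by $\calS$.
\item Using the report it accepted, $\calS$ forms the set $D_1$ of all $l$ such
that the $l$th hash value differs from $h_\kappa(w_l)$, or
$C_{l,i}\notin\{\bot,p_l(\alpha_i)\}$ for some $i$. It broadcasts $(D_1,c)$,
where $c=m+\sum_{l\notin D_1}p_l(0)$. Let $D_3$ be the set of suspects found by
$\calR$.
\item Using the pair it accepted, $\calR$ outputs
$c-\sum_{l\notin D_1}\tilde p_l(0)$. Independently for $s=1,2,3$, the party that
computed $D_s$ announces all of $D_s$ with probability $\pi^{s-1}$.
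\end{enumerate}
\end{framed}
\caption{Protocol 2 for Optimal Resilience}\label{fig:main}
\end{figure}

Protocol~2 has $1+3+3=7$ rounds. We call Step~1 and the openings of the two
broadcasts \emph{main rounds} $1$, $2$, and $3$. An \emph{ideal execution} is
the same as a real one, except that in each broadcast the receiving party
accepts the true value. In an ideal execution, $D_2$ and $D_3$ are exactly the
sets of channels modified in main rounds $2$ and $3$.

\begin{lemma}\label{lem:ideal}
Let $n>t+2b$. Consider an ideal execution, and let $Y\subseteq X$ be the set of
channels modified in Step~1.
\begin{enumerate}
\item Always $D_1\subseteq Y$. Conditioned on Step~1, we have $D_1=Y$ with
probability at least $1-\pi^3/2$.
\item If $D_1=Y$ or $|Y|\le b$, then $\suc=1$.
\item The joint distribution of the views of $j$ and $0$, the two broadcast
values, $\suc$, and $\detect$ is the same for every $m$.
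\end{enumerate}
\end{lemma}
\begin{proof}
An unmodified channel passes both tests in Step~3, so $D_1\subseteq Y$. For
$l\in Y$, the difference $h_\kappa(\tilde w_l)-h_\kappa(w_l)$ is a nonzero
polynomial in $\kappa$ of degree at most $2n$. Since $\kappa$ is chosen after
Step~1, some $l\in Y$ is missed with probability at most $2n^2/q\le\pi^3/2$.

For the second claim, it suffices that $D_1$ contain every $l$ with
$\tilde p_l\ne p_l$. This is clear if $D_1=Y$. If $|Y|\le b$, more than $t+b$
channels are unmodified. So $\tilde p_l(\alpha_i)\ne p_l(\alpha_i)=e_{l,i}$ for
some unmodified $i$. Then $C_{l,i}=\tilde p_l(\alpha_i)$, and $l\in D_1$.

For the third claim, fix $m,m'\in\calM$ and all coins except the $p_i$ and
$\rho_i$. Choose $l_0\notin X$ and a polynomial $\varphi$ of degree at most
$t+b$ with $\varphi(0)=1$ and $\varphi(\alpha_i)=0$ for $i\in X$. Replace $m$ by
$m'$ and $p_{l_0}$ by $p_{l_0}-(m'-m)\varphi$. For $i\notin X$, shift $\rho_i$
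so that $h_\kappa(w_i)$ keeps its value. This is a bijection on the choices of
the $p_i$ and $\rho_i$.

The values $w_i$ with $i\in X$ are unchanged, and hence so are their
replacements. An entry $C_{l,i}$ with $l,i\notin X$ is $\bot$. In every other
entry, both $\tilde p_l(\alpha_i)$ and $e_{l,i}$ are unchanged. Thus the report
is unchanged. So is $D_1$, because $D_1\subseteq X$ and the tests for $l\in X$
use only the report and $w_l$. Since $l_0\notin D_1$, the ciphertext $c$ is
unchanged. Therefore all communication after Step~1 and all announcements are
unchanged. The output of $\calR$ increases by $m'-m$, so $\suc$ is unchanged too.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n>t+b+\tau$, and let $U$ be timid with gap at least $\gamma$. Then
Protocol~2 is $(t,b)$-secure for $U$, and random guessing is a best response to
every strategy of the malicious adversary when the other rational adversaries
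are passive. The protocol can be run in time polynomial in $n$, $\log|\calM|$,
and $\log(1/\gamma)$.
\end{theorem}
\begin{proof}
The running time follows from Lemma~\ref{lem:unf}. If the rational adversaries
are passive, at most $b$ channels are modified in each round. By
Lemma~\ref{lem:bc}, the execution is then ideal. Perfect reliability and privacy
follow from Lemma~\ref{lem:ideal}.

For the equilibrium, fix strategies of $j$ and $0$. Let $\calE$ be the resulting
real execution and $\calE^*$ the ideal one. Let $\calE^0$ be the execution in
which $j$ uses random guessing instead; it is both real and ideal. In $\calE^*$,
let $r\in\{1,2,3,\infty\}$ be the first main round in which $j$ modifies a
channel. Define
\[ V(\suc,\detect)=\frac1{|\calM|}U_j(1,\suc,\detect)
   +\Bigl(1-\frac1{|\calM|}\Bigr)U_j(0,\suc,\detect), \]
and let $V^*$ and $V^0$ be its values in $\calE^*$ and $\calE^0$. The function
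$V$ takes values in $[0,1]$, and drops by at least $\gamma$ when only
$\detect_j$ changes from $0$ to $1$. Random guessing has expected utility
$\E[V^0]$.

First, we compare $\calE$ with $\calE^*$. On the same coins, they agree until a
broadcast delivers a wrong value. By Lemma~\ref{lem:bc}, this requires $j$ to
modify the opening of that broadcast, and then has conditional probability at
most $n^2\varepsilon$. So the two executions differ with probability at most
$2n^2\varepsilon\Pr[r<\infty]$. In $\calE^*$, Lemma~\ref{lem:ideal} shows that
$m$ is independent of the tuple formed by the view of $j$, $\suc$, and
$\detect$. Hence $j$ has expected utility $\E[V^*]$ in $\calE^*$. Its expected
utility $u$ in $\calE$ therefore satisfies
\begin{equation}\label{eq:real}
  u\le\E[V^*]+\frac{\pi^3}{2}\Pr[r<\infty].
\end{equation}

Next, we couple $\calE^*$ with $\calE^0$. Use the same message and the same
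coins for $\calS$, $\calR$, and adversary $0$. Whenever exactly one member of a
response pair travels on $B$, sample that member as the uniform pad. With this
sampling, what $j$ does in challenge and response rounds has no effect on the
view of adversary $0$. In an ideal execution, it also has no effect on the
values broadcast later. Consequently, up to and including main round $r$, the
two executions have the same values sent in main rounds and the same
modifications by adversary $0$. In particular, $V^*=V^0$ if $r=\infty$.

Now condition on $r=s$, where $s\in\{1,2,3\}$. Let $T'\subseteq T$ be the
nonempty set that $j$ modifies in main round $s$. If $s=1$, let $G$ be the event
that the hash test catches every channel modified in Step~1 of $\calE^*$. If
$s>1$, let $G$ be the certain event. By the proof of Lemma~\ref{lem:ideal}, $G$
has conditional probability at least $1-\pi^3/2$. On $G$, that lemma gives
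$\suc=1$ in both executions. Moreover, marking the sets by their executions,
\[ D^*_{s'}=D^0_{s'}\quad(s'<s),\qquad D_s^*=D_s^0\cup T',\qquad
   D_1^0\cup D_2^0\cup D_3^0\subseteq B . \]

The three announcement coins are independent of $r$ and $G$. With probability at
least $1-2\pi^s$, no set $D_{s'}$ with $s'>s$ is selected for announcement.
Suppose that this happens and that $G$ holds. If $D_s$ is not selected, then
$V^*=V^0$. If it is selected, which has probability $\pi^{s-1}$, the outcomes
differ only in $\detect_j$, and $V^*\le V^0-\gamma$. In all other cases,
$V^*-V^0\le1$. Thus
\begin{align*}
\E[V^*-V^0\mid r=s]
 &\le\frac{\pi^3}{2}+2\pi^s
   -\gamma\pi^{s-1}(1-2\pi^s)\Bigl(1-\frac{\pi^3}{2}\Bigr)\\
 &\le\frac{\pi^3}{2}+2\pi^s-4\pi^s,
\end{align*}
where we used $\gamma\ge8\pi$ and $\pi\le1/8$. Together with~\eqref{eq:real},
this gives
\[ u-\E[V^0]\le\sum_{s=1}^3(\pi^3-2\pi^s)\Pr[r=s]
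   \le-\pi^3\Pr[r<\infty]\le0 . \qedhere \]
\end{proof}

\subsection{Protocol by Public Discussion}

A public channel can be read by every adversary and modified by none. If one is
available, it can replace Protocol~1. This extends the public discussion results
of~\cite{FKY} from $b=0$ to general $b$.

\begin{corollary}\label{cor:pd}
With a public channel and $n>t+2b$, every timid $U$ admits a three-round
$(t,b)$-secure protocol.
\end{corollary}
\begin{proof}
Send the two broadcast values on the public channel, and set
$D_2=D_3=\emptyset$. Every execution is then ideal, and Lemma~\ref{lem:ideal}
needs only $n>t+2b$. The proof of Theorem~\ref{thm:main} applies with
$r\in\{1,\infty\}$.
\end{proof}

\section{Non-Interactive Protocols}\label{sec:one}

Our one-round protocols send authenticated shares of the message. We need every
change to a channel, including a change to its keys or tags, to be noticed by
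all channels outside $X$.\footnote{The tags in~\cite{FKY} lack this property. In
Protocol~1 of that paper with $n=3$, one channel can alter a mask and one of its
own tags so that the three lists differ. As that protocol is written, the
receiver then outputs $\bot$ without an announcement. We do not rely on its
analysis.}

\subsection{Pairwise Authentication}

Let $\F$ have size $q$, and fix disjoint sets
$\Omega_1,\dots,\Omega_n\subseteq\F$ of size $\omega=\lfloor q/n\rfloor$. Shares
$s_1,\dots,s_n\in\F^L$ are encoded as follows. Choose independent uniform
$\beta_i\in\Omega_i$ and a uniform symmetric matrix
$(c_{i,l})\in\F^{n\times n}$. Let $g_i$ be the unique polynomial of degree less
than $n+L$ whose coefficients of degrees $n,\dots,n+L-1$ form $s_i$, and which
satisfies $g_i(\beta_l)=c_{i,l}$ for all $l\in[n]$. Put $w_i=(\beta_i,g_i)$.

A value $(\tilde\beta_i,\tilde g_i)$ on channel $i$ is well formed if
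$\tilde\beta_i\in\Omega_i$ and $\deg\tilde g_i<n+L$. Channels $i$ and $l$
\emph{conflict} if $\tilde g_i(\tilde\beta_l)\ne\tilde g_l(\tilde\beta_i)$. Two
unmodified channels never conflict.

\begin{lemma}\label{lem:auth}
Fix the shares and a set $I\subseteq[n]$, and write $w_I=(w_i)_{i\in I}$.
\begin{enumerate}
\item The distribution of $w_I$ depends only on $(s_i)_{i\in I}$.
\item Condition on $w_I$, and let $i\in I$ and $l\notin I$. Any fixed
well-formed value $\tilde w_i\ne w_i$ conflicts with $w_l$ except with
probability at most $(n+L)/\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given all the $\beta_i$, the tuple $(g_i)_{i\in I}$ is uniform among those that
have the prescribed top coefficients and satisfy
$g_i(\beta_{i'})=g_{i'}(\beta_i)$ for $i,i'\in I$. This proves the first claim.
It also shows that $\beta_l$ is uniform on $\Omega_l$ given $w_I$.

Suppose that $\tilde\beta_i=\beta_i$, so that $\tilde g_i\ne g_i$. Since
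$g_l(\beta_i)=g_i(\beta_l)$, there is a conflict unless $\beta_l$ is a root of
$\tilde g_i-g_i$. That has probability at most $(n+L)/\omega$.

Suppose that $\tilde\beta_i\ne\beta_i$. Then
$\tilde\beta_i\notin\{\beta_1,\dots,\beta_n\}$. Condition further on all the
randomness except $c_{l,l}$, which does not affect $w_I$. By Lagrange
interpolation, $g_l(\tilde\beta_i)$ is an affine function of $c_{l,l}$ with
slope $\prod_{e\ne l}(\tilde\beta_i-\beta_e)/(\beta_l-\beta_e)\ne0$. It
therefore equals $\tilde g_i(\beta_l)$ with probability $1/q$.
\end{proof}

\subsection{Our Protocol}

The receiver announces and erases the channels that have many conflicts, and
decodes the remaining shares as a Reed--Solomon codeword. Error correction gives
perfect reliability against the malicious adversary, and authentication deters
the rational ones. See Figure~\ref{fig:one}.

\begin{figure}[ht]
\begin{framed}
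The parameters are $k$, $\theta$, and $L$. Let $\calM=\F^{kL}$ and
$d=n-k-\tau+1$. Fix distinct nonzero $\alpha_1,\dots,\alpha_n\in\F$.
\begin{enumerate}
\item $\calS$ splits $m$ into $L$ blocks of $k$ symbols. For each $e\in[L]$, it
chooses a uniform polynomial $f_e$ of degree less than $k+\tau$ whose lowest $k$
coefficients form the $e$th block. It sets
$s_i=(f_1(\alpha_i),\dots,f_L(\alpha_i))$, encodes the shares as above, and
sends $w_i$ on channel $i$.
\item $\calR$ announces each channel that conflicts with more than $\theta$
channels, and erases its share. It decodes each $f_e$ by Reed--Solomon decoding,
which succeeds whenever $2\cdot\#\text{errors}+\#\text{erasures}<d$. It outputs
the resulting message, or $\bot$ if decoding fails.
\end{enumerate}
\end{framed}
\caption{Protocol 3 for One Round}\label{fig:one}
\end{figure}

\begin{theorem}\label{thm:one}
Let $U$ have gap at least $\gamma$, and assume one of the following.
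\begin{enumerate}
\item[(a)] $U$ is timid, $n>\max\{2t+2b,3b\}$, $\theta=t+b$, and $k=n-b-2\tau$.
\item[(b)] $U$ is strictly timid, $n>2b+\tau$, $\theta=b$, and $k=n-2b-\tau$.
\end{enumerate}
If $L\ge1$ and $\lfloor q/n\rfloor\ge2n^2(n+L)/\gamma$, then Protocol~3 is
$(t,b)$-secure for $U$. It sends $n(L+n+1)$ field elements for a message of $kL$
field elements.
\end{theorem}
\begin{proof}
In both cases, $k\ge1$, $d>2b$, and $b\le\theta<n-t-b$. In case~(a), also
$d=b+\tau+1>t+b$.

Any $\tau$ shares are uniform for every $m$, so Lemma~\ref{lem:auth} gives
perfect privacy. Suppose that at most $b$ channels are modified. An unmodified
channel then has at most $b$ conflicts, and is not announced. So there are at
most $b$ errors and erasures in total, and decoding succeeds. This gives perfect
reliability.

For the equilibrium, compare a strategy of $j$ with the passive strategy that
makes the same guess from the same view. Condition on $m$, the shares, the
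adversaries' coins, and $w_X$. This fixes $\guess_j$, the sets $T'\subseteq T$
and $B'\subseteq B$ of modified channels, and the values placed on them. The
malicious adversary acts identically in the two executions. If $T'=\emptyset$,
the outcomes coincide, so assume that $T'\ne\emptyset$.

Let $G$ be the event that every channel of $T'\cup B'$ conflicts with every
channel outside $X$. By Lemma~\ref{lem:auth}, $G$ fails with probability at most
$n^2(n+L)/\omega\le\gamma/2$. More than $\theta$ channels lie outside $X$.
Hence, on $G$, every modified channel is announced in each execution.

In case~(a), an unmodified channel has at most $t+b=\theta$ conflicts. So, on
$G$, the announced sets are exactly $T'\cup B'$ and $B'$, respectively. Decoding
succeeds in both executions because $t+b<d$. The outcomes differ only in
$\detect_j$, and tampering loses at least $\gamma$. In case~(b), on $G$,
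tampering gives $\detect_j=1$, while the passive strategy gives $\detect_j=0$.
By Condition~4, tampering again loses at least $\gamma$.

In either case, the expected gain from tampering is at most
$\gamma/2-\gamma(1-\gamma/2)\le0$.
\end{proof}

\section{Impossibility Results}\label{sec:lower}

We show that the conditions of Theorems~\ref{thm:main} and~\ref{thm:one} are
necessary. No public channel is available in this section. We use the timid
utility function
\[ U_j^\circ=8(1-\suc)-\frac12\detect_j
   +\frac1{2\lambda}\sum_{j'\ne j}\detect_{j'} . \]
The detection terms sum to a value in $[-1/2,1/2]$. In a protocol that is
$(t,b)$-secure for $U^\circ$, a passive strategy earns at most $1/2$. Therefore,
for all allocations and all strategies of $j$ and $0$,
\begin{equation}\label{eq:fail}
  \Pr[\suc=1]\ge7/8 .
\end{equation}

\begin{theorem}\label{thm:lower}
If $n\le t+b+\tau$, then no protocol, with any number of rounds, is
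$(t,b)$-secure for $U^\circ$.
\end{theorem}
\begin{proof}
Since $n\le2\tau+\min\{t,b\}$, we can partition $[n]$ into $I_0,I_1,Z$ with
$|I_0|,|I_1|\le\tau$ and $|Z|\le\min\{t,b\}$. Consider two senders
$\calS_0,\calS_1$ with independent uniform messages $m_0,m_1$, and two receivers
$\calR,\calR'$. For $a\in\bin$, the channels of $I_a$ join $\calR$ to $\calS_a$,
and a second copy of them joins $\calR'$ to $\calS_{1-a}$. Nothing is delivered
on $Z$. The output of $\calR$ satisfies
\begin{equation}\label{eq:two}
  \Pr[M_R=m_0]+\Pr[M_R=m_1]\le1+\Pr[m_0=m_1]\le3/2 .
\end{equation}
Choose $a$ with $\Pr[M_R=m_a]\le3/4$.

This system is an attack on the pair $(\calS_a,\calR)$. Of the adversaries $j$
and $0$, one with budget $\tau$ holds $I_{1-a}$ and simulates $\calS_{1-a}$ and
$\calR'$. The other holds $Z$ and blocks it. They need no communication. The
attack contradicts~\eqref{eq:fail}.
\end{proof}

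If $j$ and $0$ could communicate freely, the same attack would work with
$|I_0|,|I_1|\le t+b$ and $Z=\emptyset$. The separation of their views is thus
necessary for any improvement on $n>2t+2b$.

For a one-round protocol, let $W_i$ be the set of values that $\calS$ may send
on channel $i$. The \emph{communication} of the protocol is $\sum_i\log|W_i|$.

\begin{theorem}\label{thm:lowerone}
Let $\Pi$ be a one-round protocol.
\begin{enumerate}
\item If $\Pi$ is $(t,b)$-secure for some $U$, then $n>2b+\tau$, and its
communication is at least $\frac{n}{n-2b-\tau}\log|\calM|$.
\item If $\Pi$ is $(t,b)$-secure for $U^\circ$, then $n>\max\{2t+2b,3b\}$, and
its communication is at least $\frac{n}{n-b-2\tau}(\log|\calM|-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $w=(w_1,\dots,w_n)$ be the transmission. Any set $I$ of at most $\tau$
channels can belong to a single adversary, so $w_I$ is independent of $m$.

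For the first claim, partition $[n]$ into $I,B_0,B_1,K$ with $|I|\le\tau$ and
$|B_0|,|B_1|\le b$. Fix a possible value of $w_I$, and for each message choose a
possible transmission with that value. Suppose that the transmissions $w,w'$
chosen for two different messages agree on $K$. Consider the word that equals
$w'$ on $B_1$ and $w$ elsewhere. It differs from each of $w$ and $w'$ on at most
$b$ channels, which contradicts perfect reliability. Hence
\[ \sum_{i\in K}\log|W_i|\ge\log|\calM| . \]
In particular, $K$ cannot be empty, so $n>2b+\tau$. Averaging over all $K$ of
size $n-2b-\tau$ gives the bound on communication.

For the second claim, $n>3b$ follows from the first. Suppose that $n\le2t+2b$,
and partition $[n]$ into $X_0,X_1$ of size at most $t+b$ each. Encode
independent uniform messages $m_0,m_1$ as $w^0,w^1$, and give $\calR$ the word
that equals $w^0$ on $X_0$ and $w^1$ on $X_1$. As in~\eqref{eq:two},
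$\Pr[M_R=m_a]\le3/4$ for some $a$. By averaging, this remains true for some
fixed value of $w^{1-a}$. Adversaries $j$ and $0$ can divide $X_{1-a}$ between
them and write these fixed values, contradicting~\eqref{eq:fail}. So $n>2t+2b$.

Finally, partition $[n]$ into $I,T,B,K$ of sizes $\tau$, $t$, $b$, and
$n-t-b-\tau$. Let $T$ and $B$ be blocked. The coins of $\calR$ and $w_I$ are
jointly independent of $m$. Given them, $\calR$ has at most
$\prod_{i\in K}|W_i|$ possible outputs. So~\eqref{eq:fail} gives
$\prod_{i\in K}|W_i|\ge\frac78|\calM|$. Averaging over $K$ shows that the
communication is at least $\frac{n}{n-t-b-\tau}(\log|\calM|-1)$. Since
$\min\{n-t-b-\tau,\,n-2b-\tau\}=n-b-2\tau$, this and the first claim give the
stated bound.
\end{proof}

As $L$ grows, the ratio of communication to message length in
Theorem~\ref{thm:one} tends to $n/k$. This matches Theorem~\ref{thm:lowerone} in
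both cases.

\section{Conclusions}\label{sec:conclusion}

We have determined how many channels perfect SMT needs against one malicious and
several timid adversaries who do not communicate. With interaction, the
condition is $n>t+b+\max\{t,b\}$, so the tampering adversaries may form a
majority. For one round, we have found the thresholds and the asymptotically
optimal communication for both timid and strictly timid adversaries.

Several questions remain. We do not know how few rounds suffice at the optimal
threshold. We have also not determined the exact threshold for interactive
protocols against strictly timid adversaries, or for protocols with a public
channel.

\appendix

\section{Proof of Lemma~\ref{lem:unf}}\label{sec:unf}

Let $\mu=\lceil\log(2/\varepsilon)\rceil$ and $\delta=2^{-\mu}\le\varepsilon/2$.
We first give a counting argument in the style of~\cite{CG14}. It yields every
claim of Theorem~\ref{thm:main} except the running time. We then give an
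efficient family.

\paragraph{Existence.}
Put $K=2^N$, and choose all values $F_v(x,y)$ independently and uniformly. An
attack consists of $v$, $\tilde v$, the functions $f_l,g_l,A,A'$, and the choice
of an expression for each $z_l$. There are at most $2^{K\Lambda}$ attacks, where
\[ \Lambda=2\ell+\nu+2\nu N+2\mu2^{\mu\nu}. \]
Fix an attack and the table of $F_v$. This determines the prediction
$A(x)\oplus A'(y,z_1,\dots,z_\nu)$ at every point $(x,y)$. Since $\tilde v\ne v$,
the $K^2$ predictions are correct independently, each with probability $\delta$.
By Hoeffding's inequality, more than a $2\delta$ fraction of them are correct
with probability at most $\exp(-2\delta^2K^2)$. A union bound shows that an
unforgeable family exists once $\delta^2K\ge\Lambda$. This holds for some
$N=O(\mu\nu+\log\ell)$.

\paragraph{An Efficient Family.}
We use strong correlation breakers with advice. The following theorem is the
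case of independent sources in~\cite[Definition~2.19 and Theorem~2.25]{LZ24},
with the parameter bounds weakened to polynomials.

\begin{theorem}[\cite{CL22,Li23}]\label{thm:cb}
For all $N_1,\ell,\mu,\nu$ and $\eta>0$, there are
$d_0,k_0\le\mathrm{poly}(\nu,\ell,\mu,\log(N_1/\eta))$ and, if $k_0\le N_1$, a
polynomial-time function
$\CB\colon\bin^{N_1}\times\bin^{d_0}\times\bin^\ell\to\bin^\mu$ with the
following property. Let $(\mathbf X,\mathbf X_1,\dots,\mathbf X_\nu)$ be
independent of $(\mathbf Y,\mathbf Y_1,\dots,\mathbf Y_\nu)$, where $\mathbf X$
has min-entropy at least $k_0$ and $\mathbf Y$ is uniform. Let
$\tilde v\notin\{v_1,\dots,v_\nu\}$. Then the tuple
\[ \bigl(\CB(\mathbf X,\mathbf Y,\tilde v),\ \mathbf Y,\
   (\CB(\mathbf X_l,\mathbf Y_l,v_l))_{l\in[\nu]}\bigr) \]
is within statistical distance $\eta$ of the same tuple with its first entry
replaced by an independent uniform string.
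\end{theorem}

Take $\eta=\varepsilon/4$ and $N_1\ge k_0+\nu d_0+\mu+\log(1/\eta)$. A
polynomially large $N_1$ suffices, because $k_0$ and $d_0$ depend on $N_1$ only
polylogarithmically. Let $N=N_1+d_0$. Split each $x\in\bin^N$ into a long part
$x^{\mathrm L}$ of $N_1$ bits and a short part $x^{\mathrm S}$ of $d_0$ bits,
and define
\[ F_v(x,y)=\CB(x^{\mathrm L},y^{\mathrm S},v). \]

Consider an attack. Fix $x^{\mathrm S}$ and $y^{\mathrm L}$, and put
$\mathbf X=x^{\mathrm L}$ and $\mathbf Y=y^{\mathrm S}$. Condition on $A(x)$ and
on the short parts of all the $f_l(x)$. These are $\mu+\nu d_0$ bits that depend
only on $\mathbf X$. Hence, except with probability $\eta$, the source
$\mathbf X$ still has min-entropy at least $k_0$. Also, $\mathbf Y$ remains
uniform and independent of $\mathbf X$.

After this conditioning, each $z_l$ of the form $F_v(g_l(y),f_l(x))$ is a
function of $\mathbf Y$. Each $z_l$ of the other form equals
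$\CB(\mathbf X_l,\mathbf Y_l,v)$, where $\mathbf X_l=f_l(x)^{\mathrm L}$ and
$\mathbf Y_l=g_l(y)^{\mathrm S}$. The prediction is therefore a function of
$\mathbf Y$ and these outputs of $\CB$. By Theorem~\ref{thm:cb}, it equals
$\CB(\mathbf X,\mathbf Y,\tilde v)$ with probability at most $\delta+\eta$. In
total, the attack succeeds with probability at most
$\delta+2\eta\le\varepsilon$. \qed

\end{document}
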